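# The interpolation threshold of stationary autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive (AR) model can fit $n$ observations of Gaussian noise exactly once its order reaches $n/2$. We show that requiring the model to be stationary moves this threshold to $\alpha_*n$, for an absolute constant $\alpha_*$ strictly between $1/2$ and $1$. Below the threshold, every stationary model has training error bounded away from zero, and risk within a polynomial factor of its training error. Above it, some stationary model has zero training error and exponentially large risk.

## 1 Introduction

Suppose we observe $X_0,\dots,X_{n-1}$ from a stationary process and forecast each value linearly from the previous $p$. A coefficient vector $\phi$ has training error and risk
$$
\widehat R_n(\phi)=\frac1{n-p}\sum_{t=p}^{n-1}\Big(X_t-\sum_{j=1}^p\phi_jX_{t-j}\Big)^2,\qquad R(\phi)=\mathbb E\Big(X_t-\sum_{j=1}^p\phi_jX_{t-j}\Big)^2 ,
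$$
where the expectation holds $\phi$ fixed. Zero training error imposes $n-p$ linear equations on $p$ unknowns, so least squares can memorize pure noise as soon as $p\ge n/2$.

McDonald, Shalizi and Schervish [11] observed that stationarity of the fitted model is itself a regularizer. It confines $\phi$ to the stability domain $\mathcal B_p$, whose convex hull is a simplex [6], and they bound the Gaussian complexity by the diameter of that simplex. The diameter grows exponentially with $p$, so their bound is silent about long autoregressions. We ask whether stationarity still regularizes there: *how long must a stationary autoregression be before it can memorize noise?*

Counting parameters cannot decide this, because $\mathcal B_p$ is open. Thresholds for unconstrained linear models go back to Cover [4], and interpolating regressions have been analyzed by Hastie et al. [8] and, with dependent data, by Nakakita and Imaizumi [14]. Work on constrained autoregression has used convex constraints, such as an $\ell_1$ ball inside $\mathcal B_p$ [10], whereas $\mathcal B_p$ is not convex.

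The closest work is in realization theory. Byrnes and Lindquist [3] showed that stability of minimal partial realizations is not generically preserved when a sequence is truncated or extended. Antoulas and Anderson [2] constructed stable rational interpolants by adding mirror-image conditions. For random data, Dostoglou and Valettas [5] studied the clustering of Padé zeros and poles. We know of no earlier result on the order needed for a stable fit to random data.

We prove that this order obeys a law of large numbers, with a constant strictly between the trivial bounds, and that the same constant marks where training error stops controlling risk. Section 2 collects background, §3 states and proves the results, §4 draws two consequences, and §5 lists what remains open.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 2.1 Time series

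A *filter of order $p$* is a nonzero polynomial $a(z)=\sum_{j=0}^pa_jz^j$, where $a_p=0$ is allowed. Its residuals on $x=(x_0,\dots,x_{n-1})$ are $e_t=\sum_ja_jx_{t-j}$ for $p\le t<n$, and we put $e_t=0$ for $t<p$. The filter *fits* $x$ if $e=0$. It is *stable* if it has no zero in $|z|<1$. The domain $\mathcal B_p$ consists of the real $\phi$ for which $1-\sum\phi_jz^j$ has no zero in $|z|\le1$.

**Definition 2.1 (Stable order).** $D(x)\le n$ is the least order of a stable filter that fits $x$. For real data the filter must be real.

By real or complex *noise* we mean independent standard real or complex Gaussians. For either kind, put $d_n=\mathbb E D/n$.

### 2.2 The frequency domain

Write $\hat x_k=n^{-1/2}\sum_tx_te^{2\pi ikt/n}$ for $k\in\mathbb Z$, and $\xi_k=\hat x_k$ when $x$ is noise. The $\xi_k$ are independent standard complex Gaussians for $0\le k<n$ in the complex case. In the real case this holds for $0<k<n/2$, and $\xi_{-k}=\bar\xi_k$.

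To a filter we attach $A(u)=a(e^{2\pi iu/n})$. Stability means that $A$ has no zero in $\operatorname{Im}u>0$. The cyclic convolution of $a$ and $x$ equals $e_t$ for $t\ge p$, so
$$
A(k)\hat x_k=G(k)+\hat e_k,\qquad G\in\operatorname{span}\{e^{2\pi iut/n}:0\le t<p\}. \tag{1}
$$
Conversely, $a$ fits $x$ if $A\hat x$ agrees with such a $G$ on the integers.

**Lemma 2.2.** *Changing one Fourier coefficient (with its conjugate, for real data) changes $D$ by at most $1$ for complex data and $2$ for real data. For noise,*
$$
\mathbb P(|D-nd_n|\ge t)\le2e^{-t^2/(2n)}. \tag{2}
$$

*Proof.* Multiplying filters gives $D(x+y)\le D(x)+D(y)$. A complex sinusoid has stable order at most $1$, and a real one at most $2$. Now apply McDiarmid's inequality [12]. ∎

### 2.3 Classical bounds

A function has *spectrum in $[0,\beta]$* if it is a superposition of $e^{2\pi iut}$ with $0\le t\le\beta$. We use Bernstein's inequality, the Fejér–Riesz theorem and the Herglotz representation in their usual forms, along with three further facts.

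* **Milnor [13].** A subset of $\mathbb R^M$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{M-1}$ connected components.
* **Kolmogorov's weak-type inequality.** If $f$ is holomorphic with positive real part in the unit disc, then $|f|>t$ on at most a fraction $C|f(0)|/t$ of the circle.
* **Landau [15, §3.9].** Let $f$ be holomorphic, with $|f|\le e^M|f(u_0)|\ne0$ on $|u-u_0|\le r$ and $M>1$. Then $f$ has at most $CM$ zeros $b$ with $|b-u_0|\le r/2$ (by Jensen's formula), and $|f'/f-\sum_b(u-b)^{-1}|\le CM/r$ on $|u-u_0|\le r/4$.

## 3 Results

**Theorem 3.1.** *There is an absolute constant $\alpha_*\in(1/2,1)$ such that the following holds for every fixed stationary Gaussian autoregression $X$, including white noise, and all large $n$. The constants $c,C$ depend on $\alpha$ and the law of $X$.*

*(a) Let $\alpha<\alpha_*$ and $e^{-n/C}\le\eta<1$. With probability at least $1-\eta$, simultaneously for all $p\le\alpha n$ and all $\phi\in\mathcal B_p$,*
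$$
\widehat R_n(\phi)\ge(\eta/C)^C\qquad\text{and}\qquad R(\phi)\le(n/\eta)^C\,\widehat R_n(\phi).
$$

*(b) Let $\alpha>\alpha_*$ and $\alpha n\le p<n$. With probability at least $1-e^{-cn}$, some $\phi\in\mathcal B_p$ has*
$$
\widehat R_n(\phi)=0\qquad\text{and}\qquad R(\phi)\ge e^{cn}.
$$

The Borel–Cantelli lemma then answers our question.

**Corollary 3.2.** *Almost surely, the least order of a stationary AR model with zero training error is $(\alpha_*+o(1))n$.*

### 3.1 Proof components

The constant will be $\alpha_*=\lim d_n$. We first separate $d_n$ from $1/2$ and from $1$. We then show that an approximate fit at one sample size yields exact fits at others. This gives both the existence of the limit and the risk bound.

#### 3.1.1 Stationarity delays interpolation

**Theorem 3.3.** *For complex noise, $\limsup d_n>1/2$.*

The idea is that a positive fraction of frequencies force an explosive root, unless the filter spends extra order near them.

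We begin with standard partial realization algebra (compare [7]). Let $n=2m-1$, and define a linear functional by $\Lambda(z^t)=x_t$. The Hankel matrix $H=(x_{i+j})_{0\le i,j<m}$ is almost surely invertible, so $D\ge m$. A filter of order $m+d$ fits $x$ exactly when its reversal $Q(z)=z^{m+d}a(1/z)$ satisfies
$$
\Lambda(z^sQ)=0,\qquad0\le s\le m-2-d. \tag{3}
$$
If $a$ is stable, then $Q$ has no zero in $|z|>1$.

For $0\le d<m$, the solutions of (3) of degree at most $m+d$ form a space of dimension $2d+2$. Let $Q_1,Q_2$ be a basis for $d=0$. They are coprime, and one has degree $m$. Otherwise, after dividing out a common zero if there is one, we would have a plane orthogonal to a hyperplane under the nondegenerate form $\Lambda(fg)$ on polynomials of degree less than $m$. Counting dimensions, every solution of (3) is
$$
Q=UQ_1+VQ_2,\qquad\deg U,\deg V\le d. \tag{4}
$$

Put $\mathbf v(z)=(1,z,\dots,z^{m-1})^\top$ and $K(z,w)=n^{-1/2}\mathbf v(z)^\top H^{-1}\mathbf v(w)$. With $\omega_k=e^{-2\pi ik/n}$,
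$$
f(z)=\sqrt n\,\Lambda\big(K(z,\cdot)f\big)=\sum_{|k|<n/2}\xi_kK(z,\omega_k)f(\omega_k)\qquad(\deg f<m). \tag{5}
$$
Hence the antisymmetric polynomial $(z-w)K(z,w)$ solves (3) with $d=0$ in each variable. It is therefore a nonzero multiple of $Q_1(z)Q_2(w)-Q_2(z)Q_1(w)$.

Let $y_b=n^{-1/2}(b^t)_{t<n}$. By the Sherman–Morrison formula, adding $\gamma y_b$ to $x$ replaces $K$ by
$$
T_{\gamma,b}K(z,w)=K(z,w)-\frac{\gamma K(z,b)K(b,w)}{1+\gamma K(b,b)}. \tag{6}
$$
For $|\zeta|=1$, define the local kernel $K_\zeta(u,v)=K(\zeta(1+u/n),\zeta(1+v/n))$. Its law does not depend on $\zeta$, since $(\zeta^tx_t)$ is again noise. In this coordinate the disc $\Delta=\{|u-2|<1\}$ lies in $|z|>1$.

The *rank* of a kernel is the dimension of the span of its sections $K(\cdot,v)$. Let $\mathcal K$ be the set of symmetric entire kernels for which $(u-v)K(u,v)$ has rank at most $2$. It is closed under locally uniform convergence. Each nonzero member has the form
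$$
K(u,v)=\frac{f(u)g(v)-g(u)f(v)}{u-v},
$$
and we call $\operatorname{span}(f,g)$ its *pencil*. Call $K$ *$\kappa$-blocking* if $h_1+\tau h_2$ vanishes somewhere in $\Delta$ whenever $h_1,h_2$ lie in the pencil and $\tau$ is holomorphic on $\Delta$ with $|\tau(u)-u|\le\kappa$.

**Lemma 3.4.** *If $K^0\in\mathcal K$ has rank at least $3$, there are $b,\gamma$ and $\kappa>0$ such that $T_{\gamma,b}$ maps a neighborhood of $K^0$ in $\mathcal K$ to $\kappa$-blocking kernels.*

*Proof.* The map $T_{\gamma,b}$ preserves $\mathcal K$. Indeed, if we choose $f,g$ with $g(b)=0$, it adds a multiple of $g(u)/(u-b)$ to $f$.

The Wronskian $K^0(u,u)$ is not identically zero, so choose $b\in\Delta$ with $K^0(b,b)\ne0$. As $\gamma\to\infty$, $T_{\gamma,b}K^0$ tends to a kernel $K^\infty\in\mathcal K$ of rank at least $2$ with $K^\infty(b,\cdot)=0$. Let $f,g$ span its pencil. Both vanish at $b$. Also $f,g,uf,ug$ are linearly independent, since a relation among them would force $K^\infty$ to have rank at most $1$.

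Fix $v_1,v_2$ with $(v_1-v_2)K^\infty(v_1,v_2)\ne0$. For $K$ near $K^\infty$, the functions $(u-v_j)K(u,v_j)$ form a basis of the pencil that depends continuously on $K$. Suppose there were zero-free functions $h_1+\tau h_2$ along a sequence with $K\to K^\infty$ and $\kappa\to0$. Normalize their four coefficients to a unit vector. A subsequence converges to a nontrivial combination of $f,g,uf,ug$, which vanishes at $b$ but not identically. This contradicts Hurwitz's theorem.

So a neighborhood of $K^\infty$ is $\kappa$-blocking for some $\kappa$. Fix a large $\gamma$ and use the continuity of $T_{\gamma,b}$ at $K^0$. ∎

The next proof uses the single-coordinate averaging of Aizenman and Molchanov [1].

**Lemma 3.5.** *For some $\kappa,c>0$ and infinitely many odd $n$, $K_1$ is $\kappa$-blocking with probability at least $c$.*

*Proof.* Condition on the component of $x$ orthogonal to $y_z$. By (6), $K(z,z)$ is zero or the reciprocal of a shifted complex Gaussian of variance $\|y_z\|^{-2}$. So $\mathbb E|K(z,z)|\le C\|y_z\|$.

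Resampling the component along $y_z$ adds $\gamma y_z$ to $x$, where $\mathbb E|1/\gamma|\le C\|y_z\|$. It gives a kernel $K'$ with the same law as $K$. By (6),
$$
K(z,w)^2=\big(K(w,w)-K'(w,w)\big)\big(1/\gamma+K(z,z)\big).
$$
The Cauchy–Schwarz inequality gives $\mathbb E|K(z,w)|\le C\max(1,|z|,|w|)^n$. Thus $\mathbb E|K_1(u,v)|\le Ce^{|u|+|v|}$, and the laws of $K_1$ are tight in $\mathcal K$.

Pass to a subsequence along which $(K_1,(\xi_k)_k)$ converges in law, and call the limit kernel $K^*$. Apply (5) to
$$
f_j(z)=(n(z-1))^j\Big(\frac1s\sum_{t<s}z^t\Big)^6,\qquad s=\lfloor m/7\rfloor,\quad j=0,1,2.
$$
Since $|f_j(\omega_k)|\le C(1+|k|)^{-4}$, the part of (5) with $|k|>r$, at $z=1+u/n$, has absolute moment of order $1/2$ at most $C_u/r$.

The functions $f_j(1+u/n)$ converge to $u^j\big(14(e^{u/14}-1)/u\big)^6$. These three linearly independent functions are therefore almost surely limits, on a countable dense set, of combinations of sections of $K^*$. So $K^*$ has rank at least $3$.

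Apply Lemma 3.4 to a kernel of rank at least $3$ in the support of $K^*$. Along the subsequence, with probability bounded below, the data $x+\gamma y_{1+b/n}$ have a $\kappa$-blocking local kernel. This shift is deterministic and has bounded norm. By the Cameron–Martin formula, the same conclusion holds for $x$, with a smaller constant. ∎

**Lemma 3.6.** *Let $P\neq0$ have degree at most $d$, and let $\kappa>0$. For all $\zeta$ outside a fraction $C_\kappa d/n$ of the circle, $|P(\zeta(1+u/n))/P(\zeta)-1|\le\kappa$ on $|u|\le3$.*

*Proof.* Discard the $\zeta$ within $6/n$ of a zero $b$ of $P$. For the others,
$$
\log\frac{P(\zeta(1+u/n))}{P(\zeta)}=\frac un\sum_b\frac{\zeta}{\zeta-b}+O\Big(n^{-2}\sum_b|\zeta-b|^{-2}\Big).
$$
The error has integral $O(d/n)$ over the remaining $\zeta$, so Markov's inequality controls it. In the main sum, a term equals $1-(1-\zeta/b)^{-1}$ if $|b|\ge1$, and the conjugate of $(1-\bar b\zeta)^{-1}$ if $|b|<1$. Apply Kolmogorov's inequality to each group. ∎

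*Proof of Theorem 3.3.* Let $d=D-m$, and write the reversal of a stable fit as in (4). If $U,V$ are linearly dependent, then $Q$ is divisible by a member of the pencil, so no $K_\zeta$ is blocking.

Otherwise apply Lemma 3.6 to $U$ and $UV'-U'V$, with a tolerance small compared with $\kappa$. Outside a fraction $Cd/n$ of the circle, $U$ is zero-free and $(V/U)'$ is nearly constant in ratio on $|u|\le3$. There we have $V/U=c_0+c_1\tau(u)$ with $|\tau(u)-u|\le\kappa$, and
$$
Q/U=(Q_1+c_0Q_2)+\tau\,c_1Q_2 .
$$
Since $Q$ has no zero in $\Delta$, the kernel $K_\zeta$ is not $\kappa$-blocking.

The blocking $\zeta$ thus fill at most a fraction $C(D-m)/n$ of the circle. Take expectations and use Lemma 3.5. ∎

#### 3.1.2 Stationarity does not prevent interpolation

**Lemma 3.7.** *For complex noise, $\limsup d_n<1$.*

*Proof.* We match three Fourier coefficients using two roots. Let $q_0(u)=(u+i)(u+2i)$ and $y^0=(1/q_0(j))_{j=0,1,2}$. For $y$ near $y^0$, let $q_y$ be the quadratic with $q_y(j)=1/y_j$. Fix a small $r>0$. Whenever $\|y-y^0\|_\infty\le2r$, the zeros of $q_y$ are distinct and lie in the lower half-plane, and $|q_y(u)|\ge(1+u^2)/2$ on $\mathbb R$.

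By the partial fraction expansion of the cotangent, $\sum_{j\in\mathbb Z}1/q_y(u+jn)$ is a rational function of $e^{2\pi iu/n}$. Its numerator has degree at most $1$, and its denominator is stable of degree $2$. By (1), its values at the integers are the Fourier coefficients of a series with $D\le2$.

Fix a large integer $M$. Call $s\in M\mathbb Z\cap[0,n-M]$ *active* if $(\xi_s,\xi_{s+1},\xi_{s+2})$ is within $r$ of $y^0$. The number $S$ of active sites has $\mathbb ES\ge cn$. Consider
$$
\rho(u)=\sum_{s\text{ active}}\ \sum_{j\in\mathbb Z}\frac1{q_{y^{(s)}}(u-s+jn)},\qquad\|y^{(s)}-y^0\|_\infty\le2r .
$$
On the triple starting at $s$, $\rho$ equals $y^{(s)}$ plus an error that is continuous in the parameters and at most $C/M^2\le r$. By Brouwer's theorem, we can choose the $y^{(s)}$ so that $\rho=\xi$ on every active triple. Correcting the other coefficients by Lemma 2.2 gives $D\le2S+(n-3S)=n-S$. ∎

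#### 3.1.3 Accurate fits can be made exact

**Lemma 3.8.** *Consider noise of large length $N$, and regard $\xi$ as a vector of $M\le2N$ independent real coordinates. Let $\mathcal S=\{\hat y:D(y)\le p\}$, $0<\epsilon<1$ and $r\ge1$. Outside an event of probability $e^{-N}+N^{CN}\epsilon^{r-1}$, if some point of $\mathcal S$ is within $\ell_1$ distance $\epsilon$ of $\xi$, then $D\le p+2r$.*

*Proof.* Take a largest set $I$ of coordinates for which some $y\in\mathcal S$ has $y_I=\xi_I$ and $\|y-\xi\|_1\le(|I|+1)\epsilon$. By Lemma 2.2, it suffices to bound the probability that $|I^c|>r$.

Let $\sigma$ be the sign vector of $y-\xi$. Choose $t\in\epsilon\mathbb Z$ with $(|I|+1)\epsilon\le t-\sigma\cdot\xi\le(|I|+2)\epsilon$, and put
$$
Z=\{y'\in\mathcal S:y'_I=\xi_I,\ \sigma\cdot y'\le t\}.
$$
On the part of $Z$ in the orthant $\{\sigma_j(y'_j-\xi_j)\ge0,\ j\notin I\}$, we have $\|y'-\xi\|_1=\sigma\cdot(y'-\xi)\le(|I|+2)\epsilon$. By maximality of $I$, $Z$ misses the boundary of this orthant. So the entire component of $Z$ containing $y$ lies within $(M+2)\epsilon$ of $\xi$.

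Write a stable filter as $\prod(1-b_jz)$ with $|b_j|\le1$, and introduce slack variables for the inequalities. This exhibits $Z$ as a projection of a real algebraic set, with $O(N)$ variables and degrees $O(N)$. By Milnor's bound, $Z$ has at most $N^{CN}$ components.

For fixed $I,\sigma,t$, the set $Z$ depends only on $\xi_I$. Condition on $\xi_I$ and pick one point in each component. The probability that $\xi$ is within $(M+2)\epsilon$ of one of these points is at most $N^{CN}(CM\epsilon)^{|I^c|}$.

Finally, $\|\xi\|_1\le N^2$ except with probability $e^{-N}$. A union bound over $3^M$ pairs $(I,\sigma)$ and $CN^2/\epsilon$ values of $t$ finishes the proof. ∎

#### 3.1.4 Fits transfer between sample sizes

For noise of length $n$, define
$$
Y_k(\alpha)=\sup\frac{\max_{\mathbb R}|A|}{\|e\|_2}\in[0,\infty].
$$
The supremum is over stable complex filters of order at most $\alpha n$ for which $|A|$ attains its maximum in $[k,k+1]$.

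**Theorem 3.9.** *There are absolute constants $\delta_0,C$ with the following property. Let $0<\delta\le\delta_0$, $J=\lceil\delta^{-3}\rceil$, and let $\ell\ge2^J$ be an integer with $L=2^J\ell\le n/10$. Suppose that, for some $k$ and one kind of noise,*
$$
\mathbb P\big(Y_k(\alpha)>e^L\big)\ge e^{-\delta^2\ell}.
$$
*Then $d_N\le\alpha+C\delta$ for both kinds of noise and all $\ell^4\le N\le\ell^{20}$.*

We cut a piece from the filter near its peak, and then join independent pieces. We may assume $\beta=\alpha+\delta<1$. For $\lambda\ge\ell$ and small $\delta_0$, any fixed positive power of $\lambda$ dominates any fixed power of $\delta^{-1}\log\lambda$. We use this without comment.

For an integer $\lambda\geq\ell$, put $\epsilon=e^{-\delta^2\lambda}$ and divide $[0,\lambda]$ into $\lfloor\sqrt\lambda\rfloor$ equal *cells*. A vector $(y_0,\dots,y_\lambda)$ with all $|y_j|\le3\lambda$ is a *tile* if there are integrable entire functions $F,G$ with spectrum in $[0,\beta]$ such that:

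1. $F$ has no zero in $\operatorname{Im}u>0$, and $|F|\le e^\lambda$ on $\mathbb R$.
2. $|F(u)|\le\epsilon/(1+u^2)$ and $|G(j)|\le\epsilon/(1+j^2)$ for real $u$ and integer $j$ outside $[0,\lambda]$.
3. $|F(j)y_j-G(j)|\le\epsilon$ for $0\le j\le\lambda$.
4. All but a fraction $C\delta$ of the cells are *good*, meaning that $|F|\ge1$ on the concentric interval three times as long.

**Lemma 3.10.** *Under the hypothesis of Theorem 3.9, for some $\lambda\in[\ell,\ell^2]$, a standard complex Gaussian vector is a tile with probability at least $e^{-2\delta^2\lambda}$.*

*Proof.* Multiply $x_t$ by $e^{-2\pi t/(nL)}$, and call the new Fourier coefficients $\xi'_j$. With probability at least $e^{-\delta^2\ell}/2$, both $Y_k>e^L$ and $|\xi'_j|\le\ell+|j-k|$ for all $j$. Work on this event.

Take a filter with $\max|A|=|A(u_*)|=1$, $u_*\in[k,k+1]$ and $\|e\|_2\le e^{-L}$. Put $A_1(u)=A(u+i/L)$. Its residuals on the damped data are the damped residuals. So (1) gives a trigonometric polynomial $G_1$, with spectrum in $[0,\alpha]$, such that
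$$
|A_1(j)\xi'_j-G_1(j)|\le e^{-L}\qquad(j\in\mathbb Z). \tag{7}
$$

*Choosing a window.* Bernstein's inequality gives $|A_1(u_*+i/20)|\ge1/2$. By the Poisson inequality, $\Phi=-\log|A_1|\ge0$ satisfies
$$
\int_{\mathbb R}\frac{\Phi(u)}{1+(u-k)^2}\,du\le C .
$$
One of the intervals $k\pm[\ell,L]$ contains no multiple of $n/2$. Fix such an interval and split it into the $J$ windows $k\pm[\lambda,2\lambda]$, with $\lambda=2^j\ell$ and $0\le j<J$. On one of these, say $[s,s+\lambda]$, we have $\int\Phi\le C\delta^3\lambda^2$.

Apply Landau's lemma at $u_*+i/20$ with radius $12\lambda$. The zeros of $A_1$ are at distance at least $1/L\ge\lambda^{-2}$ from $\mathbb R$, so $\Phi$ has total variation at most $C\lambda\log\lambda$ on the window. It therefore oscillates by more than $\delta^2\lambda/2$ on at most $C\delta^{-2}\log\lambda$ cells. The cells on which $\Phi\ge\delta^2\lambda/2$ throughout have total length at most $C\delta\lambda$. Hence $|A_1|\ge\epsilon$ on all but a fraction $C\delta$ of the cells.

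*Cutting.* We use a power of the Kaiser window,
$$
\chi(u)=e^{\pi i\delta u}\left(\frac{\sin\big(b\sqrt{u(u-\lambda)}\big)}{b\sqrt{u(u-\lambda)}}\right)^4,\qquad b=\pi\delta/4 .
$$
It has spectrum in $[0,\delta]$ and only real zeros. Directly from the formula,

* $|\chi|\le e^{2\delta\lambda}$ on $[0,\lambda]$;
* $|\chi|\ge e^{\delta^{3/2}\lambda}\ge\epsilon^{-3}$ on $[\delta\lambda,(1-\delta)\lambda]$;
* $|\chi(u)|\le C\lambda^4(1+|u|)^{-4}$ for real $u\notin[0,\lambda]$.

Set $F(u)=\epsilon^2\chi(u)A_1(s+u)$ and $G(u)=\epsilon^2\chi(u)G_1(s+u)$. By (7), $|G_1(s+j)|\le4\lambda+|j|$. These estimates, with (7) and $L\ge2\lambda$, verify conditions 1–4 for $(\xi'_s,\dots,\xi'_{s+\lambda})$.

*Probability.* Some fixed window is thus a tile with probability at least $e^{-\delta^2\ell}/(2J)$. Before damping, its coefficients are independent standard complex Gaussians. After damping, their real covariance lies between $e^{-4\pi/L}$ and $1$ times the standard one. Their density is therefore at most $e^{4\pi}$ times the standard density, and the lemma follows. ∎

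*Proof of Theorem 3.9.* Take noise of length $N$, so that $\lambda^2\le N\le\lambda^{20}$. Pack disjoint windows of $\lambda+1$ consecutive integers into $(0,N)$, or into $(0,N/2)$ for real noise, leaving $O(\lambda)$ integers uncovered. With probability at least $e^{-2\delta^2N}$, $\xi$ is a tile on every window. Work on this event.

*Joining the tiles.* Translate each pair $F,G$ to its window. For real noise, include the reflections $\overline{F(-\bar u)},\overline{G(-\bar u)}$. Include all translates by $N\mathbb Z$, and call the resulting family $(F_r,G_r)$.

By Poisson summation, $\epsilon^2+\sum|F_r|^2$ is a positive trigonometric polynomial of period $N$ and degree at most $\beta N$. By the Fejér–Riesz theorem, it equals $|\tilde A|^2$ for a filter of order at most $\beta N$ with no zero in the closed disc. The filter is real in the real case. Poisson summation and (1) show that
$$
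y_j=\frac{\sum_rG_r(j)}{\tilde A(j)}
$$
are the Fourier coefficients of a series with $D\le\beta N+1$.

On the tripled good cells of window $r$, we have $|\tilde A|^2=|F_r|^2+O(\epsilon^2)$ and
$$
y_j=\frac{F_r(j)}{\tilde A(j)}\,\xi_j+O(\epsilon). \tag{8}
$$
We have thus fitted the noise approximately, up to data-dependent phases. Stability implies that there are few possible phases, as we now show.

*Counting the phases.* The function $F_r/\tilde A$ is zero-free and bounded by $1$ in the upper half-plane. Write it as $e^{i\Psi}$ with $\operatorname{Im}\Psi\ge0$. Fix a good cell with midpoint $t_0$, length $w$ and triple $T$. On $T$, the function $v=\operatorname{Im}\Psi$ satisfies $0\le v\le C\epsilon^2$, and $|v'|\le Ce^\lambda$ by Bernstein's inequality. Put
$$
\Psi_1(u)=\frac1\pi\int_T\frac{v(t)}{t-u}\,dt,\qquad\Psi_0=\Psi-\Psi_1 .
$$
Splitting the principal value integral at distance $e^{-2\lambda}$ shows that $|\Psi_1|\le C\lambda\epsilon^2+Ce^{-\lambda}\le\epsilon$ on the cell.

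The Herglotz measure $\mu$ of $\Psi_0$ vanishes on the interior of $T$. So $\Psi_0$ is real there and continues analytically across it. For some $b_0\ge0$,
$$
\Psi_0'(u)=b_0+\int\frac{d\mu(t)}{(t-u)^2},\qquad\frac{\operatorname{Im}\Psi_0(u)}{\operatorname{Im}u}=b_0+\int\frac{d\mu(t)}{|t-u|^2}. \tag{9}
$$

Apply the three circles theorem to $F_r$, with center $t_0+2i$ and radii $1,2,4$. Since $|F_r(t_0)|\ge1$, some $u_0$ with $|u_0-t_0-2i|=1$ has $|F_r(u_0)|\ge e^{-C\lambda}$. As $|\tilde A|\le2e^\lambda$, we get $\operatorname{Im}\Psi_0(u_0)\le\operatorname{Im}\Psi(u_0)\le C\lambda$. Comparing the integrals in (9) gives $|\Psi_0'|\le C\lambda$ on the disc $|u-t_0|\le w$.

The cell has radius $w/2$. So, to accuracy $\epsilon_1=e^{-\lambda^{1/5}}$, the values of $e^{i\Psi_0}$ on it are determined by $\Psi_0(t_0)$ modulo $2\pi$ and $O(\lambda^{1/5})$ real Taylor coefficients. Each of these can be rounded to one of $e^{O(\lambda^{1/5})}$ values.

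There are $O(N/\sqrt\lambda)$ cells. Hence there is a deterministic set $\Theta$ of unimodular sequences, conjugate-symmetric in the real case, with
$$
|\Theta|\le e^{CN\lambda^{-1/10}}\le e^{\delta^2N},
$$
such that, by (8), some $\theta\in\Theta$ has $|y_j-\theta_j\xi_j|\le C\lambda\epsilon_1$ at all but $C\delta N$ frequencies.

*Conclusion.* Correct the exceptional frequencies by Lemma 2.2. Then $\theta\xi$ is within $\ell_1$ distance $N^2\epsilon_1$ of the Fourier coefficients of a series with $D\le(\alpha+C\delta)N$. For each fixed $\theta$, the vector $\theta\xi$ has the law of $\xi$. So $\xi$ itself has this property with probability at least $e^{-3\delta^2N}$.

Lemma 3.8, with $r=\delta N$ and tolerance $N^2\epsilon_1$, has failure probability at most $2e^{-N}$. Therefore
$$
\mathbb P\big(D\le(\alpha+C\delta)N\big)\ge\tfrac12e^{-3\delta^2N},
$$
and (2) gives $d_N\le\alpha+C\delta$. ∎

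#### 3.1.5 The threshold and the risk bound

*Proof of Theorem 3.1.* **The limit exists.** For large $n$, take $\delta=(\log n)^{-1/4}$, $\ell=\lfloor n^{1/3}\rfloor$ and $\alpha=d_n+\delta$. By (2), a stable fit of order at most $\alpha n$ exists with probability at least $1/2$. So $\mathbb P(Y_k(\alpha)=\infty)\ge1/(2n)$ for some $k$. Theorem 3.9 gives
$$
d_N\le d_n+C(\log n)^{-1/4}\qquad(n^2\le N\le n^4),
$$
with either kind of noise on either side.

Iterate along $n,n^2,n^4,\dots$. The losses form a geometric series, so the inequality holds for all $N\ge n^2$ with a larger $C$. Thus $d_n$ has a limit $\alpha_*$, the same for both kinds of noise. Theorem 3.3 and Lemma 3.7 place it in $(1/2,1)$.

**Part (a) for noise.** Fix $\alpha<\alpha'<\alpha_*$, and then $\delta$ with $\alpha'+C\delta<\alpha_*$. The conclusion of Theorem 3.9 fails for all large $\ell$, so its hypothesis does too. Writing $Y_k=Y_k(\alpha')$,
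$$
\mathbb P(Y_k>y)\le Cy^{-c}\qquad(1\le y\le e^{n/10}).
$$
Except with probability $Ce^{-cn}$, every $Y_k$ is at most $e^{n/10}$. Markov's inequality then gives a fixed $\nu\in(0,1)$ such that, with probability at least $1-\eta$,
$$
\frac1n\sum_{k=0}^{n-1}Y_k^{2\nu}\le C/\eta. \tag{10}
$$

For the rest of this part, distances are taken modulo $n$. Following Ingham [9], put
$$
P(u)=\prod_{j\ge1}\frac1{s_j}\sum_{t<s_j}e^{2\pi iut/n},\qquad s_j=\lceil\gamma nj^{-3/2}\rceil,\quad\gamma=\frac{\alpha'-\alpha}3 .
$$
This is a stable filter of order at most $(\alpha'-\alpha)n$, with $P(0)=1$. On $\mathbb R$, every factor has modulus at most $1$, and those with $j\le(\gamma|u|)^{2/3}$ have modulus at most $1/2$. So $|P(u)|\le Ce^{-2\sqrt{|u|}}$.

Let $a$ be any stable filter of order at most $\alpha n$, with residuals $e$, and put
$$
\rho_k^2=\sum_{j=0}^{n-1}|\hat e_j|^2e^{-\sqrt{|j-k|}},\qquad\text{so that}\qquad\sum_k\rho_k^2\le C\|e\|_2^2 .
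$$
Given $u$, let $v$ maximize $|A(v)|e^{-\sqrt{|u-v|}}$. Then $|A(t)|\le|A(v)|e^{\sqrt{|t-v|}}$ for every real $t$. The stable filter $A(t)P(t-v)$ therefore has its peak in some $[k,k+1]$ with $|k-v|\le C$, and the peak is at least $|A(v)|$.

Its residuals are entries of the cyclic convolution of $e$ with the coefficients of $P(\cdot-v)$. By Parseval's identity they have norm at most $C\rho_k$. Hence
$$
|A(u)|\le|A(v)|e^{-\sqrt{|u-v|}}\le C\max_kY_k\rho_ke^{-\sqrt{|u-k|}} .
$$
Raise this to the power $\nu$ and integrate. The Cauchy–Schwarz and Jensen inequalities, with (10), give
$$
\frac1n\int_0^n|A|^\nu\le\frac Cn\sum_kY_k^\nu\rho_k^\nu\le C\eta^{-1/2}\big(\|e\|_2^2/n\big)^{\nu/2}. \tag{11}
$$

Now take $a=1-\sum\phi_jz^j$, so that $\|e\|_2^2/n\le\widehat R_n(\phi)$. The left side of (11) is at least $|a(0)|^\nu=1$ by subharmonicity. By Bernstein's inequality it is also at least $c\max|A|^\nu/n\ge cR(\phi)^{\nu/2}/n$. These are the two claims of (a).

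**Part (b) for noise.** Let $p_0=\lfloor(\alpha+\alpha_*)n/2\rfloor$. By (2), $\mathbb P(D\le p_0)\ge1-e^{-cn}$.

If a stable $a$ fits $(r^tx_t)$ with $r>1$, then $a(z/r)$ fits $x$ and has no zero in the closed disc. For fixed $n$, the law of $(r^tx_t)$ tends to that of $x$ in total variation as $r\downarrow1$. So, with probability at least $1-e^{-cn}$, the filter $a$ of some member of $\mathcal B_{p_0}$ fits $x$.

Both filters $a(z)(1\pm z/2)^{p-p_0}$ then fit $x$ and correspond to members of $\mathcal B_p$. On the circle, the average of $|1+z/2|^2$ and $|1-z/2|^2$ is $5/4$. By convexity, one of the two models has risk at least $(5/4)^{p-p_0}$.

**General autoregressions.** Scale $X$ to have unit innovation variance, and let $b$ be its filter, of order $q$. The innovations $b*X$ at times $q,\dots,n-1$ are noise. The residuals of $a$ on this noise are obtained by applying $b$ to its residuals on $X$, so their norm is at most $\|b\|_1$ times as large. The risks of $a$ under $X$ and under noise are comparable, since $|b|$ is bounded above and below on the circle. This gives (a).

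If $a$ has order $p-q$ and fits the innovations, then $ab$ fits $X$. Its risk under $X$ equals the risk of $a$ under noise. This gives (b). ∎

## 4 Application

Consider least squares with $p/n\to\alpha\in(1/2,\alpha_*)$. Without constraints, the minimizers form an affine space of dimension $2p-n$, on which the training error is zero and the risk is unbounded. By Theorem 3.1, this entire space misses $\mathcal B_p$, except with exponentially small probability. With probability at least $1-\eta$, any stationary estimate $\hat\phi$ that fits at least as well as the zero forecast satisfies
$$
R(\hat\phi)\le(n/\eta)^C\,\widehat R_n(0).
$$
So stationarity alone gives polynomial control of the risk in a range with more parameters than equations, even though $\mathcal B_p$ contains models of exponential risk. Past $\alpha_*$, no subexponential bound can hold for all stationary empirical risk minimizers.

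The same constant governs stable rational interpolation. Assign independent standard complex Gaussian values to the $n$th roots of unity. By (1), an interpolant of degree $p$ with no pole in the closed disc gives $D\le p+1$. Conversely, the damping argument in part (b) supplies such an interpolant of degree at most $p$ with probability at least $\mathbb P(D\le p)$. The least possible degree is therefore $(\alpha_*+o(1))n$ in probability, against $(1/2+o(1))n$ when the poles are unrestricted.

## 5 Discussion

Stationarity removes no parameters from an autoregression, yet it raises the order needed to memorize noise by a constant factor. That order is also the boundary between polynomial control of risk by training error and no control at all.

We have not determined the value of $\alpha_*$. The compactness argument that separates it from $1/2$ gives no numerical gap, and the exponent $C$ in Theorem 3.1 is likewise not explicit. The bound in part (a) rules out catastrophic overfitting, but it does not assert consistency. Finally, the proof uses Gaussianity to make the Fourier coefficients independent, and we do not know whether other continuous noise distributions share the same threshold.
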